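\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{Assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\e}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\uu}{\underline{u}}
\def\<{\langle}
\def\>{\rangle}
\allowdisplaybreaks

\begin{document}

\title{On the sharp rate of approximation of stochastic optimal control problems for climate equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Flandoli, Guatteri, Pappalettera and Tessitore proved that the optimal costs and controls of a slow-fast climatic model converge to those of its Wong-Zakai limit. We determine how fast they can converge. The slow variable is finite dimensional, the fast one is of Ornstein-Uhlenbeck type with correlation time $\e$, the noise coefficient is $C^2_b$, and the costs are Lipschitz in the state and have quadratic growth in the control. No non-degeneracy is assumed. If the minimizer of the Hamiltonian is Lipschitz in the state and $\theta$-H\"older in the adjoint variable, $\theta<1$, the sharp rate for the costs is $\e^{(1+\theta)/2}$. For $\theta=1$ the sharp rate is $\e$ in local $L^k$ norms of the initial state, and at most a logarithm is lost pointwise. In that case the sharp rate for the controls is $\sqrt\e$. The lower bounds come from a planar example in which the control is useless in the reduced model, but produces a climatic drift when it is timed with the weather. The upper bounds rest on an entropy estimate for the time reversal of the optimal state.
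\end{abstract}

\maketitle

\section{Introduction}

This paper is about the accuracy of stochastic model reduction in optimal control. Flandoli, Guatteri, Pappalettera and Tessitore \cite{FGPT} showed that, for a general class of approximations of the noise, convergence of the uncontrolled states implies convergence of the optimal costs and of the optimal controls. Their theorem is qualitative. We ask how far it can be improved in the climatic model that motivates it, and we answer with lower bounds and matching upper bounds.

\subsection{The controlled climatic model}
The climate $X\in\R^d$ is forced by the weather $Q$, and the control acts on the weather only:
\begin{equation}\label{model}
\begin{cases}
\dot X_t=b(X_t)+\sigma(X_t)GQ_t, & X_0=x,\\
\e\,dQ_t=-Q_t\,dt+r(u_t)\,dt+dW_t, & Q_0=0.
\end{cases}
\end{equation}
Here $W$ is a cylindrical Wiener process and $G$ is a Hilbert-Schmidt operator. The fast variable of \cite{FGPT} is our $GQ$, and their linear drift is included in $b$. We refer to \cite{MTV,AFP} for the origin of the model. The reduced equation is
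\begin{equation}\label{reduced}
d\hat X_t=\hat b(\hat X_t)\,dt+\sigma(\hat X_t)G\big(r(u_t)\,dt+dW_t\big),\qquad \hat X_0=x,
\end{equation}
where $\hat b-b$ is the It\^o-Stratonovich correction. In both cases one minimizes the expectation of $\int_0^Tl(X_t,u_t)\,dt+h(X_T)$. We write $V^\e(x)$, $\hat V(x)$ for the optimal costs and $u^\e$, $\hat u$ for the optimal controls.

\subsection{Main results}
Let $\sigma$ be of class $C^2_b$, let $b$, $r$ be Lipschitz, and let the costs be bounded and Lipschitz in the state, with quadratic growth in the control (Assumption \ref{A1}). The rate then depends on the H\"older exponent $\theta$, in the adjoint variable, of the minimizer of the Hamiltonian (Assumption \ref{A2}). The case considered in \cite{FGPT} is $\theta=1$. The value $\theta=0$ stands for a merely measurable minimizer. We prove the following, for $x$ in bounded sets.

\smallskip
$i$) For every $\theta\in[0,1]$ there is an example with analytic dynamics in which $\hat V(x)-V^\e(x)\ge c\,\e^{(1+\theta)/2}$ for all $x$ and all small $\e$. Using $\hat u$ in \eqref{model} causes a loss of at least this order. For $\theta=1$ we also have $\E\int_0^T|u^\e-\hat u|^2dt\ge c\e$ (Theorem \ref{lower}).

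$ii$) If $\theta<1$, then $|V^\e(x)-\hat V(x)|\le C\e^{(1+\theta)/2}$ (Theorem \ref{main}).

$iii$) If $\theta=1$, then $|V^\e-\hat V|/\e$ is bounded in $L^k_{loc}(\R^d)$ for all $k<\infty$, and is pointwise at most $C\log(1/\e)$. Moreover $\E\int_0^T|u^\e-\hat u|^2dt\le C\e$ (Theorem \ref{main}).

$iv$) If $\sigma$ is only $C^{1,\alpha}_b$ with $\alpha<1$, the uniform error can be as large as $c\,\e^{(1+\alpha)/2}$, even when $\theta=1$ (Proposition \ref{rough}).

\smallskip
In the example of $i$), no control can change the law of the relevant climatic variable in the reduced model. In the slow-fast model, a control of size $a$ whose sign follows the weather gives that variable a drift of size $a\sqrt\e$. Statements $ii$) and $iii$) say that no other effect is of larger order, up to the logarithm.

\subsection{Earlier work and method}
Nearly optimal controls for systems with wideband noise go back at least to Kushner and Runggaldier \cite{KR}. See \cite{ZLPH,PSY} for more recent convergence and robustness results. A rate $\sqrt\e$ follows by inserting the strong error of the states into the stability estimate used in \cite{FGPT}. This gives the upper bound for the controls and the case $\theta=0$. The difficulty is to go beyond $\sqrt\e$ for the costs.

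Corrector expansions \cite{PS} do so when the limit value function has enough bounded derivatives, which requires smooth data or some ellipticity. Here it is in general only Lipschitz. For Lipschitz observables an improvement over the strong rate is not automatic. For instance, the Euler scheme for Brownian motion on the unit circle leaves the circle by the square root of the time step. First order up to a logarithm is known for the marginals of the Euler scheme under uniform ellipticity \cite{AJK}. In the degenerate case, \cite{FL} beats the strong rate with a scheme that reproduces the covariance of the L\'evy area, which \eqref{model} does not do. To our knowledge the cost estimates in $iii$) are new even without control.

We differentiate the optimal cost with respect to $\e$. The leading term pairs the Lie brackets of the noise with the area swept by the weather, and is a priori of order $1/\e$. One factor $\sqrt\e$ is gained from the martingale property of the adjoint process. A second one is gained by reversing time, because a finite dimensional climate retains only a bounded amount of information about the past weather.

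Several ingredients are borrowed. Time reversal through entropy is due to F\"ollmer \cite{Fo}, and entropy dissipation is a classical tool for diffusion limits of kinetic equations \cite{PoSo}. Regularity in time by scaling is in the spirit of \cite{BeCr}. The generation of bracket drifts by correlated oscillations is known from \cite{Su}.

\section{The framework}

\subsection{Settings}
Let $H$, $U$ be real separable Hilbert spaces, and let $W$ be a cylindrical Wiener process on $H$ under $\PP$, with its augmented filtration. Let $Ge_i=\lambda_ie_i$ for an orthonormal basis $(e_i)$, with $\sum_i\lambda_i^2<\infty$. The Hamiltonian is
\[
\psi(x,z):=\inf_{u\in U}\{l(x,u)+\<z,r(u)\>\},\qquad x\in\R^d,\ z\in H.
\]

\begin{Assumption}\label{A1}
\begin{enumerate}
\item[]
\item[(Hp 1)] $b:\R^d\to\R^d$ is Lipschitz and $\sigma\in C^2_b(\R^d;L(H,\R^d))$.
\item[(Hp 2)] $r:U\to H$ is Lipschitz and vanishes at some point, and $h:\R^d\to\R$ is bounded and Lipschitz.
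\item[(Hp 3)] $l$ is measurable, Lipschitz in $x$ uniformly in $u$, and $c|u|^2-C\le l(x,u)\le C(1+|u|^2)$ with $c>0$.
\item[(Hp 4)] The infimum defining $\psi$ is attained at a measurable function $\uu(x,z)$.
\end{enumerate}
\end{Assumption}

\begin{Assumption}\label{A2}
For a given $\theta\in(0,1]$ and all $x,x',z,z'$,
\begin{equation}\label{holder}
|\uu(x,z)-\uu(x',z')|\le C\big(|z-z'|^\theta+|z-z'|+(1+|z|)|x-x'|\big).
\end{equation}
\end{Assumption}

Assumption \ref{A1} is in force until the end of Section \ref{secrate}. Coercivity gives $|\uu(x,z)|\le C(1+|z|)$, and hence
\begin{equation}\label{psi}
|\psi(x,0)|\le C,\qquad |\psi(x,z)-\psi(x',z')|\le C|x-x'|+C(1+|z|+|z'|)|z-z'|.
\end{equation}
Under Assumption \ref{A2}, $r(\uu(x,\cdot))$ is a continuous selection of supergradients of the concave function $\psi(x,\cdot)$. So $\nabla_z\psi=r\circ\uu$ exists and satisfies \eqref{holder}.

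Initial states range in a fixed ball. Constants depend only on its radius, on $d$, $T$, $\sum_i\lambda_i^2$, and on the bounds in the assumptions. For a random variable, $\xi=O(\delta)$ means that for each $k<\infty$ we have $\|\xi\|_k\le C_k\delta$ when $\e\le\e_k$, uniformly in the initial state and in all time variables. Each final estimate uses finitely many moments, so it holds for $\e$ below some $\e_0>0$.

\subsection{State equations}
For $a\in H$ put $\sigma_a(x):=\sigma(x)Ga$, so that $\|\sigma_a\|_{C^2_b}\le C|Ga|$. Let $P:=\e Q$. The uncontrolled equations are
\begin{gather}
\dot X=b(X)+\sigma_Q(X),\qquad dP=-\e^{-1}P\,dt+dW,\label{state}\\
d\hat X=\hat b(\hat X)\,dt+\sigma(\hat X)G\,dW,\qquad \hat b:=b+\tfrac12\textstyle\sum_i\nabla\sigma_{e_i}\sigma_{e_i}.\notag
\end{gather}
The Jacobian $\Phi_t$ of $X_t$ with respect to the initial value of $X$ solves $\dot\Phi=M\Phi$, where $M:=\nabla b(X)+\nabla\sigma_Q(X)$.

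\begin{lemma}\label{forward}
(a) If $X_0=\hat X_0=x$ and $P_0=0$, then
\[
GP_t=O(\sqrt\e),\qquad X_t=O(1),\qquad \dot X_t=O(\e^{-1/2}),\qquad X_t-\hat X_t=O(\sqrt\e).
\]
(b) We have $\sup_t(|\Phi_t|+|\Phi_t^{-1}|)=O(1)$, uniformly over all initial times and all initial values with $\e|X|^2\le1$ and $|GP|\le1$.
\end{lemma}

\begin{proof}
(a) The variable $GP_t$ is Gaussian with second moment at most $C\e$. Gronwall's lemma gives the crude bound $X_t=O(\e^{-1/2})$. Set $X^c:=X+\sigma_P(X)+\frac12(\nabla\sigma_P\,\sigma_P)(X)=X+O(\sqrt\e)$. In It\^o's formula the terms $\e^{-1}\sigma_P$ and $\e^{-1}\nabla\sigma_P\,\sigma_P$ cancel, leaving
\[
dX^c=\hat b(X)\,dt+\sigma(X)G\,dW+O(\sqrt\e)(1+|X|)\,dt+O(\sqrt\e)\,dW.
\]
The last coefficient is measured in Hilbert-Schmidt norm. Since $\hat b$ and $\sigma G$ are Lipschitz, the Burkholder and Gronwall inequalities and the crude bound give $X_t=O(1)$. Both error terms are then $O(\sqrt\e)$, and the same inequalities give $X^c_t-\hat X_t=O(\sqrt\e)$.

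(b) Let $\Theta:=\e\int|GQ|^2dt+\sup_t|GP_t|$. The initial value contributes a bounded amount to $\Theta$. The centred part of $\sqrt\e\,GQ$ is Gaussian in $L^2(0,T;H)$, and its covariance has trace at most $C$ and norm at most $C\e$. Also $\sup|GP|\le1+4\sup|GW|$. Hence $e^\Theta=O(1)$.

For a unit vector $e$ put $n:=\Phi e/|\Phi e|$ and $g_t(a):=n_t\cdot\nabla\sigma_a(X_t)n_t$. Up to a bounded term, $\log|\Phi e|$ equals
\[
\int g(Q)\,dt=\int g(dW)-\big[g(P)\big]+\e\int\dot g(Q)\,dt,
\]
where the bracket denotes the increment. The stochastic integral has bounded quadratic variation. Moreover $|\dot g(a)|\le C|Ga|(1+|X|+|GQ|)$ and $|X|\le C(\e^{-1/2}+\int|GQ|\,dt)$. So the other two terms are at most $C(1+\Theta)$. This bounds $\Phi$, and the same argument applies to $(\Phi^{-1})^*$.
\end{proof}

\subsection{The control problem}
We use the weak formulation of \cite[Section 2.4]{FGPT}. Write $\mathcal E(\rho):=\exp(\int_0^T\rho\,dW-\frac12\int_0^T|\rho|^2dt)$. A bounded progressive control has cost
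\[
J^\e(x,u):=\E\Big[\mathcal E(r(u))\Big(\int_0^Tl(X_t,u_t)\,dt+h(X_T)\Big)\Big],
\]
and unbounded admissible controls are treated by localization. The infimum of the costs is $V^\e(x)$. The value $\hat V(x)$ is defined in the same way from $\hat X$.

\section{BSDE representation and derivative of the optimal cost}

\subsection{BSDE representation}
We recall the following from \cite{Ko,BC,Ka}. Let $\xi$ be a terminal value and $f$ a progressive driver such that
\[
|\xi|+|f(t,0)|\le C_0,\qquad |f(t,z)-f(t,z')|\le C_0(1+|z|+|z'|)|z-z'|.
\]
Then $-dY=f(t,Z)\,dt-Z\,dW$, $Y_T=\xi$, has a unique solution with $Y$ bounded. The supremum of $|Y|$, the BMO norm of $\int Z\,dW$ and each moment of $\int_0^T|Z|^2dt$ are bounded in terms of $C_0$ and $T$. There are $C,k<\infty$ and $s>0$, depending only on $C_0$ and $T$, such that
\begin{equation}\label{RH}
\E\,\mathcal E(\rho)^{1+s}+\E\,\mathcal E(\rho)^{-s}\le C\qquad\text{for progressive }\rho\text{ with }|\rho|\le C_0(1+2|Z|),
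\end{equation}
and such that any two equations of this kind satisfy
\begin{equation}\label{stab}
|Y_0-Y_0'|+\Big(\E\int_0^T|Z-Z'|^2dt\Big)^{1/2}\le C\,\Big\||\xi-\xi'|+\int_0^T|f-f'|(t,Z'_t)\,dt\Big\|_k .
\end{equation}

Let $(Y^\e,Z^\e)$ be the solution with terminal value $h(X_T)$ and driver $\psi(X_t,z)$, and define $(\hat Y,\hat Z)$ likewise from $\hat X$. By \cite[Section 3.3]{FGPT}, up to the sign convention in $\psi$,
\[
V^\e(x)=Y^\e_0,\qquad \hat V(x)=\hat Y_0,
\]
and $u^\e:=\uu(X,Z^\e)$, $\hat u:=\uu(\hat X,\hat Z)$ are optimal. This verification argument needs only the measurability and linear growth of $\uu$. From now on we regard $\psi$ as the datum and these formulas as the definition of the values. By \eqref{stab} and Lemma \ref{forward}(b), the values are Lipschitz on bounded sets, uniformly in small $\e$.

We call the data \emph{regular} if $\dim H<\infty$ and $b,\sigma,h,\psi$ are smooth with bounded derivatives of every positive order. To approximate general data, restrict to the span of $e_1,\dots,e_n$, multiply $\psi$ by a smooth cut-off $\chi(|z|/n)$, and mollify. This preserves the bounds on $b,\sigma,h$, as well as \eqref{psi} and the bound \eqref{holder} for $\nabla_z\psi$, with constants independent of $n$. For fixed $\e$ the states converge in probability. By \eqref{stab} and dominated convergence, so do the values and the processes $Z$. We may therefore work with regular data until the proof of Theorem \ref{main}. No constant will depend on the regularization.

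\subsection{A corrected terminal cost}
Let $\tilde V^\e_T(x)$ be the value obtained when the terminal cost $h(X_T)$ is replaced by
\[
h(\tilde X_T),\qquad \tilde X_T:=X_T+\sigma_{P_T}(X_T).
\]
The correction will remove a singular boundary term from the derivative in $\e$. It has size $\sqrt\e$, but a change of time absorbs it up to order $\e$. We write $\hat V_S$ for the reduced value with horizon $S$.

\begin{proposition}\label{horizon}
There is $T'\in[T-2\e,T]$, independent of $x$, such that
\[
|V^\e(x)-\tilde V^\e_{T'}(x)|+|\hat V_T(x)-\hat V_{T'}(x)|\le C\e .
\]
\end{proposition}

\begin{proof}
Put $\omega(t):=1-e^{-(T-t)/\e}$, $\vartheta(t):=\int_0^t\omega^2ds$, $T':=\vartheta(T)$ and $\delta(t):=e^{-(T-t)/(2\e)}$. Then $0\le t-\vartheta(t)\le2\e\delta(t)^2$. Define a Wiener process on $[0,T']$ by $W'_{\vartheta(t)}:=\int_0^t\omega\,dW$. Primes will denote the objects built from $W'$.

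The path $w:=\int_0^\cdot Q\,dt=W-P$ satisfies
\[
w_t=\e^{-1}\int_0^te^{-(t-s)/\e}W_s\,ds,\qquad w_T=\int_0^T\omega\,dW=W'_{T'}.
\]
For $t\le T'$ we have $W'_t-W_t=W'_t-W'_{\vartheta(t)}+\int_0^t(\omega-1)\,dW$. So $G(W_t'-W_t)=O(\sqrt\e\,\delta(t))$, and the same bound holds for $G(w_t-w'_t)$. The process $\zeta:=X-X'-\sigma_{w-w'}(X')$ solves
\[
\dot\zeta=b(X)-b(X')+\sigma_Q(X)-\sigma_Q(X')-\nabla\sigma_{w-w'}(X')\dot X',
\]
whence $|\dot\zeta_t|\le C(1+|GQ_t|)|\zeta_t|+O(\delta(t))$.

The variable $\int_s^t|GQ|\,d\tau$ has mean at most $C(t-s)/\sqrt\e$, and it is $C$-Lipschitz in Cameron-Martin directions. By Gaussian concentration, $\exp(C\int_s^t|GQ|\,d\tau)=O(e^{C'(t-s)/\sqrt\e})$. Gronwall's lemma now gives $\zeta_t=O(\e\delta(t))$. Together with Lemma \ref{forward}(a), this yields
\[
X_t-X'_{\vartheta(t)}=O(\sqrt\e\,\delta(t)),\qquad t\le T.
\]
Since $w_T-w'_{T'}=P'_{T'}$, it also yields
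\[
X_T=X_{T'}+\sigma_{w_T-w_{T'}}(X_{T'})+O(\e)=X'_{T'}+\sigma_{w_T-w'_{T'}}(X'_{T'})+O(\e)=\tilde X'_{T'}+O(\e).
\]

Let $(Y',Z')$ solve the corrected equation on $[0,T']$. Then $(Y'_{\vartheta(t)},\omega(t)Z'_{\vartheta(t)})$ solves an equation driven by $W$ on $[0,T]$, with driver $\omega^2\psi(X'_{\vartheta},z/\omega)$. This driver is admissible in \eqref{stab}, because $\omega\le1$. By \eqref{Z} below, whose proof does not use this proposition, $Z'_t=O(1)$. Hence
\[
|\omega^2\psi(X'_\vartheta,Z'_\vartheta)-\psi(X,\omega Z'_\vartheta)|\le C(1-\omega)(1+|Z'_\vartheta|^2)+C|X-X'_\vartheta|=O(\delta).
\]
As $\int_0^T\delta\,dt\le2\e$, the first estimate follows from \eqref{stab}.

For the second, let $\lambda:=T'/T$. By Brownian scaling, $\hat V_{T'}$ is the value on $[0,T]$ with coefficients $\lambda\hat b$, $\sqrt\lambda\,\sigma$ and driver $\lambda\psi(x,z/\sqrt\lambda)$. Under the same noise the state changes by $O(1-\lambda)$. At a fixed $(x,z)$ the driver changes by at most $C(1-\lambda)(1+|z|^2)$. Apply \eqref{stab} again.
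\end{proof}

\subsection{The adjoint process}
From here until Proposition \ref{derivative}, $(Y,Z)$ is the solution with the corrected terminal cost. For regular data we have $Y_t=v(t,X_t,P_t)$, where $v$ is twice continuously differentiable in the space variables, and $Z=\nabla_Pv$. The equation may be differentiated with respect to the initial values and to $\e$, see \cite{PP}. The drift in \eqref{state} is not globally Lipschitz. However, the argument of \cite{PP} uses the forward equation only through moments of the flow and of its derivatives. Here these are bounded by $C\exp(C\sup|W|)$, locally uniformly in the initial values and in $\e>0$.

Set
\[
\rho:=\nabla_z\psi(X,Z),\qquad d\PP^*:=\mathcal E(\rho)\,d\PP,\qquad B:=W-\int_0^\cdot\rho\,dt,\qquad p_t:=\nabla_xv(t,X_t,P_t).
\]
Under $\PP^*$, the process $B$ is a Wiener process and $(X,P)$ is Markov. By \eqref{RH}, the symbol $O(\cdot)$ has the same meaning under $\PP$ and $\PP^*$. Norms now refer to $\PP^*$, and $\E^*_t$ is conditional expectation given the past. With $\psi_x:=\nabla_x\psi(X,Z)$, differentiation in $x$ gives
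\begin{equation}\label{adjoint}
dp=-(M^*p+\psi_x)\,dt+q\,dB,\qquad q=\nabla_P\nabla_xv,\qquad p_T=(I+\nabla\sigma_{P_T}(X_T))^*\nabla h(\tilde X_T).
\end{equation}
Thus $\Phi^*p+\int_0^\cdot\Phi^*\psi_x\,dt$ is a martingale with integrand $\Phi^*q$ and terminal value $O(1)$. By Lemma \ref{forward}, for $s\le t$,
\begin{equation}\label{p}
\sup_t|p_t|+\int_0^T|q|^2dt=O(1),\qquad p_t-p_s=\int_s^tq\,dB+O\Big(\frac{t-s}{\sqrt\e}\Big).
\end{equation}
Here $|q|$ is the Hilbert-Schmidt norm. By \eqref{stab} and Lemma \ref{forward}(b), there is also a constant $C_1$ such that
\begin{equation}\label{good}
|p_t|\le C_1\qquad\text{on the event }\{\e|X_t|^2\le1,\ |GP_t|\le1\}.
\end{equation}

If $\zeta$ is adapted, $\zeta_t=0$ and $\dot\zeta=M\zeta+F$ on $[t,T]$, with $F$ having all moments, then \eqref{adjoint} gives
\begin{equation}\label{dual}
\E^*_t\Big[p_T\cdot\zeta_T+\int_t^T\psi_x\cdot\zeta\,ds\Big]=\E^*_t\int_t^Tp\cdot F\,ds .
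\end{equation}
Apply this to the derivative of $X$ with respect to $P_t$. With $z(x,p):=(\sigma(x)G)^*p$ we find
\[
Z_t=\E^*_t\Big[\frac1\e\int_t^Te^{-(s-t)/\e}z(X_s,p_s)\,ds+e^{-(T-t)/\e}z\big(X_T,\nabla h(\tilde X_T)\big)\Big].
\]
By \eqref{p}, $\E_t^*z(X_s,p_s)=z(X_t,p_t)+O((s-t)/\sqrt\e)$. Also $\nabla h(\tilde X_T)=p_T+O(\sqrt\e)$. Therefore
\begin{equation}\label{Z}
Z_t=z(X_t,p_t)+O(\sqrt\e),\qquad |Z_t|+|\rho_t|=O(1).
\end{equation}
Put $\Delta(s,t):=\sqrt\e+(t-s)/\sqrt\e+\|\int_s^tq\,dB\|_2$. These bounds and Fubini's theorem give, for $s\le t$ and $\tau\ge0$,
\begin{equation}\label{Delta}
\begin{gathered}
\|X_t-X_s\|_2+\|p_t-p_s\|_2+\|Z_t-Z_s\|_2\le C\Delta(s,t),\\
\int_0^T\Delta\big((t-\tau)^+,t\big)^2dt\le C\Big(\e+\frac{\tau^2}\e\Big).
\end{gathered}
\end{equation}

\subsection{The derivative with respect to $\e$}
We normalize the weather and its running average by
\[
y_t:=\sqrt\e\,Q_t,\qquad \bar y_t:=\frac1\e\int_0^te^{-(t-s)/\e}y_s\,ds,
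\]
so that $Gy_t$ and $G\bar y_t$ are $O(1)$. Write $[f,g]:=\nabla g\,f-\nabla f\,g$. Define a linear form and an operator on $H$ by
\[
g_t(a):=p_t\cdot[b,\sigma_a](X_t)-\nabla_x\psi(X_t,Z_t)\cdot\sigma_a(X_t),\qquad
\<a,\Omega(x,p)a'\>:=p\cdot[\sigma_{a'},\sigma_a](x),
\]
and let $\Omega_t:=\Omega(X_t,p_t)$. The operator $\Omega(x,p)$ is antisymmetric and linear in $p$, and
\begin{equation}\label{Omega}
|\Omega(x,p)a|+|\nabla_x\Omega(x,p)a|\le C|p||Ga|.
\end{equation}

\begin{lemma}\label{formula}
We have
\[
\partial_\e\tilde V^\e_T(x)=\frac1{\sqrt\e}\,\E^*\int_0^Tg_t(\bar y_t)\,dt+\frac1\e\,\E^*\int_0^T\<\bar y_t,\Omega_ty_t\>\,dt+O(1).
\]
\end{lemma}

\begin{proof}
Differentiating the backward equation gives
\[
\partial_\e\tilde V^\e_T=\E^*\Big[\nabla h(\tilde X_T)\cdot\partial_\e\tilde X_T+\int_0^T\psi_x\cdot\partial_\e X\,dt\Big].
\]
From $P_t=\int_0^te^{-(t-s)/\e}dW_s$ we get $R:=\partial_\e P=\bar y/\sqrt\e$. From $\int_0^\cdot Q\,dt=W-P$ we get $\partial_\e Q=-\dot R$. So $\zeta:=\partial_\e X+\sigma_R(X)$ vanishes at time $0$ and solves
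\[
\dot\zeta=M\zeta+[b,\sigma_R](X)+[\sigma_Q,\sigma_R](X).
\]
Moreover $\partial_\e\tilde X_T=(I+\nabla\sigma_{P_T})\zeta_T-\nabla\sigma_{P_T}\,\sigma_{R_T}$, and the last term is $O(1)$. Now use \eqref{dual}.
\end{proof}

\section{Rate of convergence}\label{secrate}

\subsection{Time reversal}
Let $X_0$ now be random and independent of $W$ under $\PP$, with a bounded density $\mu$ supported in the fixed ball. The previous estimates remain valid, by conditioning on $X_0$. We put
\[
\Lambda:=1+\log^+\|\mu\|_\infty,\qquad c_t:=\tfrac12(1-e^{-2t/\e}).
\]
Under $\PP$, the law of $y_t$ is $\gamma_t:=N(0,c_tI)$.

We use the following form of Girsanov's theorem \cite{Fo,Le}. Suppose $\check W$ is a Wiener process on a filtered space under $\mathbb Q$, and the relative entropy $\mathcal H(\PP^*|\mathbb Q)$ is finite. Then, under $\PP^*$, $\check W$ is a Wiener process plus the integral of a progressive drift, whose expected squared $L^2$ norm is at most $2\mathcal H(\PP^*|\mathbb Q)$.

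\begin{lemma}\label{reversal}
There is an $H$-valued process $\beta$ with $\E^*\int_0^T|\beta|^2dt\le C\Lambda$, such that $\beta_t$ is a function of $(X_t,y_t)$ for a.e.\ $t$, and the following hold.

(a) There are deterministic scalars $0\le\kappa_t\le1$ and $0\le K(t,s)\le\e^{-1}e^{-(t-s)/\e}$ such that
\[
\E^*[\bar y_t\,|\,X_t,y_t]=\kappa_ty_t+\sqrt\e\int_0^tK(t,s)\,\E^*[\beta_s\,|\,X_t,y_t]\,ds .
\]

(b) For a.e.\ $t$ and all $f\in C^1(H)$ with bounded gradient,
\[
\E^*[\nabla f(y_t)\,|\,X_t]=\E^*\Big[f(y_t)\Big(\frac{y_t}{c_t}-\sqrt\e\,(\rho_t+\beta_t)\Big)\,\Big|\,X_t\Big].
\]
\end{lemma}

\begin{proof}
For each path of $W$ the map $X_0\mapsto X_T$ is a diffeomorphism, so we may use $(X_T,W)$ as coordinates. In these coordinates $\PP^*$ has density $\mu(X_0)\mathcal E(\rho)/\det\Phi_T$ with respect to the product of Lebesgue and Wiener measure. Let $\mathbb Q$ be the product of the standard Gaussian measure on $\R^d$ and Wiener measure. By Lemma \ref{forward} and \eqref{Z},
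\[
\mathcal H(\PP^*|\mathbb Q)=\E^*\Big[\log\mu(X_0)+\frac12\int_0^T|\rho|^2dt-\log\det\Phi_T+\frac12|X_T|^2\Big]+\frac d2\log2\pi\le C\Lambda .
\]

Let $\mathcal G_t:=\sigma(X_T,\,y_s:s\ge t)$. Solving the ordinary differential equation backwards shows that $\mathcal G_t=\sigma(X_s,y_s:s\ge t)$. Under $\mathbb Q$, the process $y$ is an Ornstein-Uhlenbeck process independent of $X_T$. Its reversal $\check y_\tau:=y_{T-\tau}$ therefore solves, in the filtration $(\mathcal G_{T-\tau})_{\tau<T}$,
\[
d\check y_\tau=-a_{T-\tau}\,\check y_\tau\,d\tau+\e^{-1/2}d\check W_\tau,\qquad a_t:=\frac1\e\Big(\frac1{c_t}-1\Big)\ge\frac1\e,
\]
with $\check W$ a $\mathbb Q$-Wiener process. Let $\beta_{T-\tau}$ be the drift of $\check W$ under $\PP^*$. It satisfies the required bound. For a.e.\ $t$, the variable $-a_ty_t+\e^{-1/2}\beta_t$ is the $L^1$ limit of $\tau^{-1}\E^*[y_{t-\tau}-y_t\,|\,\mathcal G_t]$ as $\tau\downarrow0$. By the Markov property, it is a function of $(X_t,y_t)$.

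Put $k(s,t):=\exp(-\int_s^ta_\tau d\tau)\le e^{-(t-s)/\e}$. Variation of constants gives, for $0<s<t$,
\[
\E^*[y_s\,|\,\mathcal G_t]=k(s,t)y_t+\e^{-1/2}\int_s^tk(s,\tau)\,\E^*[\beta_\tau\,|\,\mathcal G_t]\,d\tau .
\]
Integrating against $\e^{-1}e^{-(t-s)/\e}ds$ proves (a).

For (b), take $\varphi\in C_c^\infty((0,T)\times\R^d\times H)$ and write $\varphi_t:=\varphi(t,X_t,y_t)$. Along partitions with vanishing mesh, the forward and the reversed equation give, respectively,
\begin{align*}
\E^*\sum_i\varphi_{t_i}(y_{t_{i+1}}-y_{t_i})&\to\E^*\int_0^T\varphi_t\big(-\e^{-1}y_t+\e^{-1/2}\rho_t\big)dt,\\
\E^*\sum_i\varphi_{t_{i+1}}(y_{t_{i+1}}-y_{t_i})&\to\E^*\int_0^T\varphi_t\big(a_ty_t-\e^{-1/2}\beta_t\big)dt.
\end{align*}
The second expression minus the first tends to the expected covariation $\e^{-1}\E^*\int_0^T\nabla_y\varphi\,dt$. Product test functions give (b) for $f\in C_c^\infty$. The general case follows by approximation, since $y_t$, $\rho_t$ and $\beta_t$ are square integrable for a.e.\ $t$.
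\end{proof}

Taking $f=1$ in (b) gives $\E^*[y_t|X_t]=c_t\sqrt\e\,\E^*[\rho_t+\beta_t|X_t]$. Together with (a), this implies
\begin{equation}\label{mean}
\int_0^T\big\|\E^*[\bar y_t\,|\,X_t]\big\|_2^2\,dt\le C\e\Lambda .
\end{equation}
Taking $f$ linear shows that
\begin{equation}\label{sym}
\text{the matrix }\ \E^*[(\rho_t+\beta_t)\otimes y_t\,|\,X_t]\ \text{ is symmetric for a.e. }t.
\end{equation}
Next we show that the adjoint process is almost a function of the climate alone.

\begin{lemma}\label{poincare}
There is a process $\bar p_t=\bar p(t,X_t)$ with $|\bar p|\le C_1$ such that
\[
\E^*\int_0^T(1+|Gy_t|^2)\,|p_t-\bar p_t|^2dt\le C\e\Lambda .
\]
\end{lemma}

\begin{proof}
Let $\pi_t$ be the projection of $p_t$ onto the ball of radius $C_1$. The complement of the event in \eqref{good} has probability smaller than any power of $\e$, so $p_t-\pi_t=O(\e)$. Regarded as a function of $(t,x,y)$, $\pi$ satisfies $|\nabla_y\pi|\le\sqrt\e\,|q|$.

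Fix $(t,x)$ outside a null set. By Lemma \ref{reversal}(b), the conditional law of $y_t$ given $X_t=x$ has a square integrable logarithmic gradient. It therefore has the form $\phi^2\gamma_t$, with $0\le\phi\in H^1(\gamma_t)$ and $\nabla\phi=\frac12\sqrt\e\,(\rho+\beta)\phi$. Define
\[
\bar p:=\frac{\int\pi\phi\,d\gamma_t}{\int\phi\,d\gamma_t},\qquad F:=(\pi-\bar p)\phi .
\]
Then $\int F\,d\gamma_t=0$, so the Gaussian Poincar\'e inequality gives $\int|F|^2d\gamma_t\le c_t\int|\nabla F|^2d\gamma_t$. Gaussian integration by parts gives
\[
\int y_i^2|F|^2d\gamma_t\le2c_t\int|F|^2d\gamma_t+4c_t^2\int|\partial_iF|^2d\gamma_t .
\]
Multiply by $\lambda_i^2$ and sum over $i$. With a constant independent of $\dim H$, we obtain
\[
\int(1+|Gy|^2)|F|^2d\gamma_t\le C\int|\nabla F|^2d\gamma_t\le C\e\int\big(|q|^2+|\rho+\beta|^2\big)\phi^2\,d\gamma_t .
\]
It remains to integrate in $(t,x)$ and to use \eqref{p}, \eqref{Z} and the bound on $\beta$.
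\end{proof}

\subsection{The main estimate}

\begin{proposition}\label{derivative}
Under Assumption \ref{A2}, for regular data and $\e\le\e_0$,
\[
\Big|\partial_\e\int\tilde V^\e_T(x)\mu(x)\,dx\Big|\le C\big(\e^{(\theta-1)/2}+\Lambda\big).
\]
The same constants serve for all horizons in $[T/2,T]$.
\end{proposition}

\begin{proof}
Let $I_1$ and $I_2$ be the two terms in Lemma \ref{formula}, averaged over $X_0$.

\emph{Step 1: the term $I_1$.}
Let $\bar g_t$ be obtained from $g_t$ by replacing $(p_t,Z_t)$ with $(\bar p_t,z(X_t,\bar p_t))$. It is a function of $X_t$, and its norm is $O(1)$. By \eqref{holder}, $|\nabla_x\nabla_z\psi|\le C(1+|z|)$. So \eqref{Z} gives
\[
|g_t(a)-\bar g_t(a)|\le O(1)\,|Ga|\,\big(|p_t-\bar p_t|+\sqrt\e\big).
\]
Apply Lemma \ref{poincare} to $g-\bar g$ and \eqref{mean} to $\bar g$. The Cauchy-Schwarz inequality yields $|I_1|\le C\sqrt\Lambda$.

\emph{Step 2: reduction of $I_2$ to equal times.}
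The vector $\Omega_ty_t$ is a function of $(X_t,y_t)$, and it is orthogonal to $y_t$. By Lemma \ref{reversal}(a), and since $\beta_s$ is known at time $s$,
\begin{equation}\label{I2}
I_2=\frac1{\sqrt\e}\iint_{s<t}K(t,s)\,\E^*\big\<\beta_s,\E^*_s[\Omega_ty_t]\big\>\,ds\,dt .
\end{equation}
Put $m:=\int_s^tq\,dB$ and $N:=\e^{-1/2}\int_s^te^{-(t-\tau)/\e}dB_\tau$. Since $\rho=O(1)$, we have $y_t=e^{-(t-s)/\e}y_s+N+O((t-s)/\sqrt\e)$. By \eqref{p} and \eqref{Omega},
\[
\Omega_ty_t=\big(\Omega_s+\Omega(X_s,m)\big)\big(e^{-(t-s)/\e}y_s+N\big)+O\Big(\frac{t-s}{\sqrt\e}\Big).
\]
Both $m$ and $N$ have zero conditional mean. Moreover $\E_s^*|GN|^2\le C$, so $|\E^*_s[\Omega(X_s,m)N]|\le C(\E^*_s|m|^2)^{1/2}$. Hence
\[
\big\|\E^*_s[\Omega_ty_t]-e^{-(t-s)/\e}\Omega_sy_s\big\|_2\le C\Delta(s,t).
\]
By \eqref{Delta}, $\iint K\Delta^2\,ds\,dt\le C\e$. Inserting this in \eqref{I2} gives
\begin{equation}\label{equal}
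|I_2|\le C\sqrt\Lambda+\frac1{\sqrt\e}\int_0^T\big|\E^*\<\rho_t+\beta_t,\Omega_ty_t\>\big|\,dt+\frac1{\sqrt\e}\int_0^T\big|\E^*\<\rho_t,\Omega_ty_t\>\big|\,dt .
\end{equation}

\emph{Step 3: the first integral in \eqref{equal}.}
The operator $\Omega(X_t,\bar p_t)$ is antisymmetric and depends only on $X_t$. By \eqref{sym},
\[
\E^*\<\rho_t+\beta_t,\Omega_ty_t\>=\E^*\<\rho_t+\beta_t,\Omega(X_t,p_t-\bar p_t)y_t\>.
\]
By \eqref{Omega} and Lemma \ref{poincare}, this term contributes at most $C\e^{-1/2}\sqrt\Lambda\sqrt{\e\Lambda}=C\Lambda$.

\emph{Step 4: the second integral in \eqref{equal}.}
Let $f_t(a):=\<\rho_t,\Omega_ta\>$. By \eqref{holder} and \eqref{Omega}, and because $X$, $p$, $Z$ are $O(1)$,
\[
|f_t(a)-f_s(a)|\le O(1)\,|Ga|\,\big(|X_t-X_s|+|p_t-p_s|+|Z_t-Z_s|\big)^\theta .
\]
Set $t_n:=(t-n\e)^+$ and $N_n:=\e^{-1/2}\int_{t_n}^{t_{n-1}}e^{-(t-\tau)/\e}dB_\tau$. Then $y_t=\sum_{n\ge1}N_n+O(\sqrt\e)$. We have $\|GN_n\|_4\le Ce^{-n}$ and $\E^*f_{t_n}(N_n)=0$. Subtracting these zero terms and using \eqref{Delta},
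\[
\int_0^T|\E^*f_t(y_t)|\,dt\le C\sqrt\e+C\sum_{n\ge1}e^{-n}\int_0^T\Delta(t_n,t)^\theta dt\le C\e^{\theta/2}.
\]
So this term contributes at most $C\e^{(\theta-1)/2}$, which completes the proof.
\end{proof}

We can now prove the upper bounds.

\begin{theorem}\label{main}
Let Assumption \ref{A1} hold, and let $D\subset\R^d$ be a ball. There is a constant $C$ such that the following hold for all $\e\in(0,1/2]$.
\begin{enumerate}
\item[(a)] $\sup_D|V^\e-\hat V|\le C\sqrt\e$.
\item[(b)] Under Assumption \ref{A2} with $\theta<1$, $\ \sup_D|V^\e-\hat V|\le C\e^{(1+\theta)/2}$.
\item[(c)] Under Assumption \ref{A2} with $\theta=1$,
\begin{gather*}
\sup_D|V^\e-\hat V|\le C\e\log(1/\e),\\
\mathrm{Leb}\{x\in D:|V^\e(x)-\hat V(x)|>s\e\}\le Ce^{-s/C}\qquad\text{for all }s>0.
\end{gather*}
In particular $\|V^\e-\hat V\|_{L^k(D)}\le C_k\e$ for all $k<\infty$. Moreover $\E\int_0^T|u^\e-\hat u|^2dt\le C\e$ for every $x\in D$.
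\end{enumerate}
\end{theorem}

\begin{proof}
The values and the $L^2$ norms of the optimal controls are bounded, so we may assume $\e\le\e_0$. Lemma \ref{forward}(a) and \eqref{stab} give (a), and also $\E\int_0^T|Z^\e-\hat Z|^2dt\le C\e$. By \eqref{stab}, the reduced value function is globally Lipschitz, uniformly in the initial time. Hence $|\hat Z|\le C$ for regular data, and by approximation in general. The estimate for the controls now follows from \eqref{holder}.

For regular data and a fixed horizon $S$, Lemma \ref{forward}(a) and \eqref{stab} give $\tilde V^\eta_S\to\hat V_S$ as $\eta\to0$. Take $S=T'$ and integrate Proposition \ref{derivative} over $\eta\in(0,\e]$. With Proposition \ref{horizon}, this gives
\begin{equation}\label{averaged}
\Big|\int(V^\e-\hat V)\mu\,dx\Big|\le C\big(\e^{(1+\theta)/2}+\e\log^+\|\mu\|_\infty\big).
\end{equation}
This inequality passes to general data by bounded convergence.

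First let $\mu$ be uniform on the ball of radius $\e$ around a point of $D$. The values are Lipschitz, so
\[
\sup_D|V^\e-\hat V|\le C\big(\e^{(1+\theta)/2}+\e\log(1/\e)\big).
\]
This proves (b) and the first bound in (c). Next let $\theta=1$, and let $A$ be either of the sets $\{x\in D:\pm(V^\e-\hat V)>s\e\}$. If $A$ has positive measure, take $\mu$ uniform on $A$. Then \eqref{averaged} gives $s\le C(1+\log^+(1/\mathrm{Leb}\,A))$, which is the second bound.
\end{proof}

\begin{remark}
Take $r=0$ and $l=|u|^2$. Then (c) shows that, under (Hp 1) alone, the laws of $X_T$ and $\hat X_T$ are within $C\e\log(1/\e)$ in the bounded Lipschitz distance.
\end{remark}

\section{Examples and further developments}

\subsection{Controlling the climate by following the weather}
The term in Step 4 above is really present. Take $d=2$, $H=\R^3$, $G=I$, $U=\R$, $r(u)=ue_1$ and
\begin{equation}\label{example}
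\dot X^1=Q^1,\qquad \dot X^2=Q^2\cos X^1+Q^3\sin X^1,\qquad h(x)=\cos x_2 .
\end{equation}
For $\theta\in[0,1]$ and $\kappa\ge1$, let $l=l(u)$ be the convex conjugate of
\[
\Psi(z):=\kappa|z|^{1+\theta}+\tfrac12z^2 .
\]
Then $l\ge0$, $l(0)=0$, $\psi(x,z)=-\Psi(z_1)$ and $\uu=-\Psi'(z_1)$, where we set $\Psi'(0)=0$. Assumption \ref{A1} holds, and so does Assumption \ref{A2} if $\theta>0$. For $\theta=1$ the cost is $l(u)=u^2/(4\kappa+2)$, and all the hypotheses of \cite{FGPT} are satisfied.

In the reduced model $\hat b=0$, and $\hat X^2$ is a Brownian motion whatever the control. Thus
\[
\hat Y_t=e^{-(T-t)/2}\cos\hat X^2_t,\qquad \hat u=0,\qquad \hat V(x)=e^{-T/2}\cos x_2 .
\]

\begin{theorem}\label{lower}
Let $\theta\in[0,1]$. Take $\kappa=1$ if $\theta<1$, and $\kappa$ large enough, depending on $T$, if $\theta=1$. There are $c,\e_0>0$ such that, in the model \eqref{example}, for all $x\in\R^2$ and $\e\le\e_0$,
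\[
\hat V(x)-V^\e(x)\ge c\,\e^{(1+\theta)/2},\qquad J^\e(x,\hat u)-V^\e(x)\ge c\,\e^{(1+\theta)/2}.
\]
If $\theta=1$, then also $\E\int_0^T|u^\e-\hat u|^2dt\ge c\e$.
\end{theorem}

\begin{proof}
Let $u$ be any control with $|u|\le1$. We work under $\mathcal E(r(u))\,d\PP$, with expectation $\E^u$ and Wiener process $B:=W-e_1\int_0^\cdot u\,dt$. The $O(\cdot)$ terms below are uniform in $u$ and $x$, and do not involve $\kappa$.

Let $P^\parallel$ and $P^\perp$ be the components of $P$ along $(0,\cos X^1,\sin X^1)$ and $(0,-\sin X^1,\cos X^1)$. Define $dB^\parallel$ and $dB^\perp$ in the same way. Then $(B^1,B^\parallel,B^\perp)$ is a Wiener process, $\dot X^2=P^\parallel/\e$, and
\begin{align*}
dP^1&=(u-\e^{-1}P^1)\,dt+dB^1,\\
dP^\parallel&=\e^{-1}(-P^\parallel+P^1P^\perp)\,dt+dB^\parallel,\\
dP^\perp&=\e^{-1}(-P^\perp-P^1P^\parallel)\,dt+dB^\perp .
\end{align*}
We still have $P=O(\sqrt\e)$. Consider the corrected variable
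\[
S:=X^2+P^\parallel+\tfrac12P^1P^\perp-\tfrac16\big((P^1)^2+\e\big)P^\parallel,\qquad S_0=x_2 .
\]
It\^o's formula gives
\begin{equation}\label{S}
dS=dB^\parallel+\tfrac12uP^\perp dt+\tfrac12\big(P^\perp dB^1+P^1dB^\perp\big)+O(\e)\,dt+O(\e)\,dB .
\end{equation}
In particular $d\<S\>=(1+O(\e))\,dt$. Put $\xi_t:=P^\perp_t\sin S_t$. It\^o's formula for $e^{-(T-t)/2}\cos S_t$ yields
\[
\E^u\cos S_T=\hat V(x)-\frac12\E^u\int_0^Te^{-(T-t)/2}u_t\xi_t\,dt+O(\e).
\]
Next, $\cos X_T^2=\cos S_T+P_T^\parallel\sin S_T+O(\e)$. The function $m(t):=\E^u[P^\parallel_t\sin S_t]$ satisfies $m(0)=0$ and $\dot m=-m/\e+O(1)$, so $m(T)=O(\e)$. We conclude that
\begin{equation}\label{expansion}
\Big|J^\e(x,u)-\hat V(x)-\E^u\int_0^T\Big(l(u_t)-\frac12e^{-(T-t)/2}u_t\xi_t\Big)dt\Big|\le C_2\e,
\end{equation}
where $C_2$ depends only on $T$.

We now bound $\xi$ from below. It\^o's formula gives
\[
\frac d{dt}\E^u\xi_t^2=-\frac2\e\,\E^u\xi_t^2+\E^u\sin^2S_t+O(\sqrt\e).
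\]
By \eqref{S}, $S_t=x_2+B_t^\parallel+O(\sqrt\e)$, so $\E^u\sin^2S_t\ge\frac12(1-e^{-2t})-C\sqrt\e$. Integrating in time gives $\E^u\int_0^T\xi^2dt\ge c\e$ for small $\e$. Also $\E^u\int_0^T\xi^4dt\le C\e^2$. By H\"older's inequality there is $c_2>0$, depending only on $T$, such that
\[
\frac12e^{-T/2}\,\E^u\int_0^T|\xi_t|\,dt\ge2c_2\sqrt\e .
\]

The process $\xi$ is a fixed progressive functional of $W$. We may therefore choose
\[
u_t:=a\,\mathrm{sign}(\xi_t),\qquad a:=\kappa z_0^\theta,\qquad z_0:=c_2\sqrt\e/T,
\]
and $a\le1$ for small $\e$. Since $\Psi(z)\ge az$ for $z\ge z_0$, we have $l(\pm a)\le az_0$. Now \eqref{expansion}, applied to this control and to $\hat u=0$, gives
\[
V^\e(x)\le\hat V(x)-\kappa c_2(c_2/T)^\theta\e^{(1+\theta)/2}+C_2\e,\qquad J^\e(x,\hat u)\ge\hat V(x)-C_2\e .
\]
The first two claims follow. For $\theta=1$ it suffices to take $\kappa\ge3C_2T/c_2^2$.

Finally, take expectations under $\PP$ in the backward equation. This gives
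\[
J^\e(x,0)-V^\e(x)=\E\int_0^T\Psi(Z^{\e,1}_t)\,dt.
\]
For $\theta=1$ the integrand equals $|u^\e_t-\hat u_t|^2/(4\kappa+2)$, which proves the last claim.
\end{proof}

\subsection{A less regular noise coefficient}
The two derivatives of $\sigma$ in (Hp 1) are also needed for the uniform bound in Theorem \ref{main}(c).

\begin{proposition}\label{rough}
Let $\alpha\in(0,1)$. There are data satisfying Assumptions \ref{A1} and \ref{A2} with $\theta=1$, except that $\sigma$ is only $C_b^{1,\alpha}$, such that $\hat b=0$ and, for all small $\e$,
\[
\sup_{|x|\le1}\big(\hat V(x)-V^\e(x)\big)\ge c\,\e^{(1+\alpha)/2}.
\]
\end{proposition}

\begin{proof}
Take $H=\R^2$, $G=I$, $r=0$, $l=u^2$ and $h(x)=|x_2|\wedge1$. The values are then the uncontrolled expectations of $h$. Let $\chi$ be smooth and supported in $(3/4,3/2)$, with $\chi(1)=1$. Consider
\begin{gather*}
\dot X^1=Q^1,\qquad\dot X^2=f(X^1,X^3)\,Q^2,\qquad\dot X^3=0,\\
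f(x_1,x_3):=\sum_{j\ge1}2^{-j(1+\alpha)}\chi(2^jx_3)\sin(2^jx_1).
\end{gather*}
The summands have disjoint supports and uniformly bounded $C^{1,\alpha}$ norms, so $f\in C_b^{1,\alpha}$. Since $f$ does not depend on $x_2$, we have $\hat b=0$.

Start from $x=(0,0,\delta)$ with $\delta=2^{-j}$. Then $\delta^{-1-\alpha}\hat X_T^2=\int_0^T\sin(W^1/\delta)\,dW^2$. Its second moment tends to $T/2$ as $\delta\to0$, and its fourth moment is bounded. Hence $\hat V(x)\ge c_3\delta^{1+\alpha}$ for small $\delta$.

In the slow-fast system, $Q^1$ and $Q^2$ are independent, each with covariance $\frac1{2\e}(e^{-|t-s|/\e}-e^{-(t+s)/\e})\ge0$. It follows that $\mathrm{Var}(X^1_t-X^1_s)\ge c\min\{(t-s)^2/\e,\e\}$ for $s,t\ge\e$. Since $X^1$ is a centred Gaussian process,
\[
\E\big[\sin(X_s^1/\delta)\sin(X_t^1/\delta)\big]\le\exp\big(-\mathrm{Var}(X^1_t-X^1_s)/(2\delta^2)\big).
\]
Integrating against the covariance of $Q^2$ gives $\E|\delta^{-1-\alpha}X^2_T|^2\le C(\e+\delta/\sqrt\e)$. Choose $j$ such that $\eta\le\delta/\sqrt\e<2\eta$, with $\eta>0$ small and fixed. Then $V^\e(x)\le\frac12c_3\delta^{1+\alpha}$ for small $\e$.
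\end{proof}

\subsection{Further developments}
For $\theta=1$ we have not decided whether the logarithm in the pointwise bound is necessary. It is the entropy cost of starting from a single point, and by \eqref{averaged} it disappears for initial laws with a bounded density. Our upper bounds also use the finite dimension of the slow variable and the linearity of the fast equation. They do not cover the general approximation maps or the quadratic fast-fast interaction considered in \cite{FGPT}.

\begin{thebibliography}{99}

\bibitem{AJK} A. Alfonsi, B. Jourdain, A. Kohatsu-Higa, Optimal transport bounds between the time-marginals of a multidimensional diffusion and its Euler scheme, \emph{Electron. J. Probab.} 20 (2015).

\bibitem{AFP} S. Assing, F. Flandoli, U. Pappalettera, Stochastic model reduction: convergence and applications to climate equations, \emph{J. Evol. Equ.} 21 (2021).

\bibitem{BeCr} P. B\'enilan, M. G. Crandall, Regularizing effects of homogeneous evolution equations, in \emph{Contributions to Analysis and Geometry}, Johns Hopkins Univ. Press, 1981.

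\bibitem{BC} P. Briand, F. Confortola, BSDEs with stochastic Lipschitz condition and quadratic PDEs in Hilbert spaces, \emph{Stochastic Process. Appl.} 118 (2008).

\bibitem{FGPT} F. Flandoli, G. Guatteri, U. Pappalettera, G. Tessitore, On approximations of stochastic optimal control problems with an application to climate equations, arXiv:2411.16491.

\bibitem{FL} G. Flint, T. Lyons, Pathwise approximation of SDEs by coupling piecewise abelian rough paths, preprint, 2015.

\bibitem{Fo} H. F\"ollmer, An entropy approach to the time reversal of diffusion processes, in \emph{Stochastic Differential Systems}, Lect. Notes Control Inf. Sci. 69, Springer, 1985.

\bibitem{Ka} N. Kazamaki, \emph{Continuous Exponential Martingales and BMO}, Lecture Notes in Math. 1579, Springer, 1994.

\bibitem{Ko} M. Kobylanski, Backward stochastic differential equations and partial differential equations with quadratic growth, \emph{Ann. Probab.} 28 (2000).

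\bibitem{KR} H. J. Kushner, W. Runggaldier, Nearly optimal state feedback controls for stochastic systems with wideband noise disturbances, \emph{SIAM J. Control Optim.} 25 (1987).

\bibitem{Le} C. L\'eonard, Girsanov theory under a finite entropy condition, in \emph{S\'eminaire de Probabilit\'es XLIV}, Springer, 2012.

\bibitem{MTV} A. J. Majda, I. Timofeyev, E. Vanden-Eijnden, A mathematical framework for stochastic climate models, \emph{Comm. Pure Appl. Math.} 54 (2001).

\bibitem{PP} E. Pardoux, S. Peng, Backward stochastic differential equations and quasilinear parabolic partial differential equations, Lect. Notes Control Inf. Sci. 176, Springer, 1992.

\bibitem{PS} G. A. Pavliotis, A. M. Stuart, \emph{Multiscale Methods: Averaging and Homogenization}, Springer, 2008.

\bibitem{PoSo} F. Poupaud, J. Soler, Parabolic limit and stability of the Vlasov-Fokker-Planck system, \emph{Math. Models Methods Appl. Sci.} 10 (2000).

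\bibitem{PSY} S. Pradhan, Z. Selk, S. Y\"uksel, Robustness of optimal controlled diffusions with near-Brownian noise via rough paths theory, arXiv:2310.09967.

\bibitem{Su} H. J. Sussmann, Limits of the Wong-Zakai type with a modified drift term, in \emph{Stochastic Analysis}, Academic Press, 1991.

\bibitem{ZLPH} W. Zhang, J. C. Latorre, G. A. Pavliotis, C. Hartmann, Optimal control of multiscale systems using reduced-order models, arXiv:1406.3458.

\end{thebibliography}

\end{document}
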